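\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\g}{\mathsf g}
\newcommand{\rat}[1]{\langle #1\rangle_j}

\title{Statistical rates for generative drifting:\\ minimax optimality in logarithmically many steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drifting model trains a one-step generator by moving its samples along a kernel attraction-repulsion field and regressing on the moved samples. We prove that this algorithm is statistically optimal. Let the target be any density on the torus of dimension $d\ge2$ whose logarithm lies in a given $\beta$-H\"older ball, of arbitrary radius. With a geometric sequence of Gaussian or Laplace bandwidths, $O(\log n)$ drifting steps on $n$ observations produce a generator with $W_2$ error $n^{-(\beta+1)/(2\beta+d)}$, up to logarithmic factors. This is the minimax rate. The guarantee includes the finite dataset, the latent batches, the step size and the regression, and it holds for least-squares training of piecewise polynomials and of ReLU networks. With a single bandwidth, even the infinite-data iteration needs polynomially many steps to reach the same accuracy.
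\end{abstract}

\section{Introduction}

A drifting model \cite{Deng} produces a sample with one evaluation of a network. The iterative work is done during training. The current samples are pulled toward the data and pushed away from each other, the network is refitted to the displaced samples, and the operation is repeated.

Diffusion models and adversarial networks are known to estimate smooth distributions at essentially optimal rates \cite{Oko,SAL}. For drifting, the closest result is due to St\'ephanovitch and Aamari \cite{SA}. They study the limiting transport equation, with no data, no step size and no network. They prove that a multihead version of it converges exponentially when the target is a small $C^{2,1}$ perturbation of the initial law. They then ask for a non-local theory, and for a theorem about the algorithm itself \cite[Section 5]{SA}. Both are needed to answer the following question.
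\begin{quote}
\emph{Given $n$ observations, how close to the target is the generator that drifting trains, and how many drifting steps does it take?}
\end{quote}
There are three difficulties. The dynamics has no known energy. The smallest bandwidth must vanish as $n$ grows, so the estimates must be uniform over scales. Finally, the drift does not damp rearrangements of the generator that preserve its law, while a Gronwall bound over $\log n$ steps loses a power of $n$.

\begin{theorem}[Informal]
Over H\"older classes of positive densities, with no closeness assumption between the target and the initial law, multihead drifting attains the minimax Wasserstein rate up to logarithms in $O(\log n)$ steps. Sampling and regression errors are amplified only by a power of $\log n$.
\end{theorem}

\subsection{The drifting algorithm and its population limit}

We work on $\T^d=\R^d/\mathbb Z^d$ with $d\ge2$, and identify functions and measures on $\T^d$ with periodic ones on $\R^d$. The kernel $k$ is the probability density on $\R^d$ proportional to either $e^{-|z|^2/2}$ (Gaussian) or $e^{-|z|}$ (Laplace). The attraction field of a measure $\mu$ at bandwidth $s$ is
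\[
m^s[\mu](x)=\frac{\int_{\R^d}k((x-y)/s)\,(y-x)\,\mu(\mathrm dy)}{\int_{\R^d}k((x-y)/s)\,\mu(\mathrm dy)} .
\]
Given a largest bandwidth $\eps$ and $J\in\mathbb N\cup\{\infty\}$, the multihead field is
\[
V_J[\nu,\mu]=\sum_{j=0}^J\bigl(m^{\sigma_j}[\nu]-m^{\sigma_j}[\mu]\bigr),\qquad \sigma_j=2^{-j}\eps .
\]
For the Gaussian kernel, this is a constant multiple of a Riemann sum, in $\log s$, of the continuum field of \cite{SA}.

\subsubsection{The finite-sample drifting step}
A generator is a bounded measurable map $f:[0,1)^d\to\R^d$. Its law is the law of $f(Z)$ modulo $\mathbb Z^d$, with $Z$ uniform. Let $\widehat\rho_n$ be the empirical measure of $n$ independent observations from the target $\rho$. Start from $f_0=\id$, and write $q_\ell$ for the law of $f_\ell$. At step $\ell$, draw fresh uniform latent points $Z_1,\dots,Z_N$, let $\widehat q_\ell$ be the empirical measure of the $f_\ell(Z_i)$, and set
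\[
\widehat V_\ell=V_J[\widehat\rho_n,\widehat q_\ell],\qquad f_\ell^+=f_\ell+\tau\,\widehat V_\ell\circ f_\ell .
\]
The next generator $f_{\ell+1}$ is obtained by minimizing
\begin{equation}\label{eq:loss}
\frac1N\sum_{i=1}^N|f(Z_i)-f_\ell^+(Z_i)|^2
\end{equation}
over a class of maps $f$. This is the algorithm described in \cite[Section 1.1.1]{SA}, with several heads. The data are not smoothed beforehand, and no denominator is clipped.

\subsubsection{The population version}
Exact expectations and exact regression give $F_0=\id$, $p_0=1$ and
\begin{equation}\label{eq:pop}
V_\ell=V_J[\rho,p_\ell],\qquad T_\ell=\id+\tau V_\ell,\qquad F_{\ell+1}=T_\ell\circ F_\ell,\qquad p_{\ell+1}=(T_\ell)_\#p_\ell .
\end{equation}
The step size $\tau$ stays fixed, so there is no discretization error to add afterwards.

\subsubsection{Notation}
We write $\|\cdot\|_r$ for the $L^r(\T^d)$ norm, $C^s$ for H\"older spaces, and $W_1,W_2$ for Wasserstein distances on $\T^d$. Throughout, $R>0$, $\beta>0$ is not an integer, and
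\[
\cP_{\beta,R}=\Bigl\{\rho>0:\ \int_{\T^d}\rho=1,\ \|\log\rho\|_{C^\beta}\le R\Bigr\},\qquad \Delta_n=n^{-\frac{\beta+1}{2\beta+d}} .
\]
For integer smoothness, the results apply with every smaller exponent. The constants $c,C>0$ may change from line to line. They never depend on $n$, $J$, $\ell$ or the choice of $\rho\in\cP_{\beta,R}$.

\subsection{Contributions and paper organization}

\subsubsection{Main results}
\paragraph{The trained generator is minimax optimal.}
Theorem~\ref{thm:ls} gives $W_2(q_L,\rho)\le(\log n)^C\Delta_n$ after $L=O(\log n)$ steps. For piecewise polynomial generators, the procedure is explicit and uses $n$ latent points per step. A version for ReLU networks holds with polynomial size and batch.

\paragraph{Regression errors do not compound.}
Theorem~\ref{thm:oracle} applies to any training procedure. Its fitting error enters the final bound linearly, with a polylogarithmic factor. The learned maps need not be smooth, invertible or even continuous.

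\paragraph{Convergence is global, and several heads are necessary for speed.}
Theorem~\ref{thm:pop} proves exponential convergence of \eqref{eq:pop} for every $R$ and every $\beta$, for both kernels. Proposition~\ref{prop:single} shows that a single bandwidth gives at best a polynomial rate, however it is tuned.

\subsubsection{Related work}
The spectral gap created by summing over scales was identified in \cite{SA}, and it is our starting point. The high-frequency targets in Proposition~\ref{prop:single} also come from that paper. Momentum is studied at the linearized level in \cite{Brown}. The finite-particle bounds of \cite{Bala} control a time-averaged residual velocity, under assumptions on the trajectory. For a related Sinkhorn method, \cite{Han} compares particles with the population flow on a finite horizon, with a constant exponential in time. None of these works bounds the distance from a trained generator to the target. The companion kernel $\kappa$ used below appears in \cite{Franz,Lee}.

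The rate $\Delta_n$ is minimax by Niles-Weed and Berthet \cite[Theorem 3]{NWB}. They work on the cube, and their bounds carry over to the torus, as noted in \cite{Divol}. That iteration removes the bias of a low-order smoother is familiar from boosting \cite{BY}. Negative Sobolev energies and maximum principles drive the analysis of Coulomb discrepancy flows \cite{Chizat}, which are gradient flows. For drifting we construct approximate versions of both. The passage from high moments to uniform bounds is classical for parabolic equations \cite{Ali}.

\paragraph{Organization.}
Section~\ref{sec:pop} treats the population iteration and Section~\ref{sec:stat} the algorithm. All proofs are in the appendices.

\section{Global convergence of the population iteration}\label{sec:pop}

\subsection{Exponential convergence with several heads}

\begin{theorem}[Global convergence]\label{thm:pop}
There is $\tau_0=\tau_0(d,\beta,R)>0$, and for each $\tau\in(0,\tau_0]$ there is $\eps_0=\eps_0(d,\beta,R,\tau)>0$, with the following property. For each $\eps\in(0,\eps_0]$ there are $c_0,C,J_0>0$ such that, for every $\rho\in\cP_{\beta,R}$:
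\begin{enumerate}[label=\textup{(\roman*)}]
\item If $J=\infty$, then $W_2(p_\ell,\rho)+\|p_\ell-\rho\|_\infty\le Ce^{-c_0\ell}$ for all $\ell\ge0$.
\item If $J_0\le J<\infty$ and $\ell\le J^2$, then
\[
W_2(p_\ell,\rho)\le Ce^{-c_0\ell}+J^C\sigma_J^{\beta+1},\qquad \|F_\ell-\id\|_{C^{\beta+1}}\le J^C .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:global} and~\ref{app:finite}. The radius $R$ is arbitrary, so the target may have many modes of very different heights. The parameters $\tau$ and $\eps$ depend on the class, but not on the accuracy or the sample size.

\subsection{Fourier intuition}
This subsection is heuristic. Near the flat density, one step multiplies the error at frequency $\xi$ by $1-\tau\lambda_J(\xi)$, with $\lambda_J$ defined in \eqref{eq:lambda}. Each head acts on one octave, so $\lambda_J\ge c$ for $2\pi\le|\xi|\le1/\sigma_J$. After $O(\log n)$ steps these frequencies are learned almost exactly. In particular, the usual $\sigma_J^2$ bias of a positive kernel is absent. The remaining frequencies cost $\sigma_J^{\beta+1}$ in $W_2$, and the sampling noise in the field is about $\sigma_J^{1-d/2}n^{-1/2}$. The two terms balance at $\sigma_J=n^{-1/(2\beta+d)}$.

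\subsection{A lower bound for a single bandwidth}

\begin{proposition}[One head is polynomially slow]\label{prop:single}
There is $c=c(d,\beta,R)>0$ such that, for every $s>0$, $\tau\in(0,1]$ and $L\ge1$, the iteration \eqref{eq:pop} with $V_\ell=m^s[\rho]-m^s[p_\ell]$ satisfies
\[
\sup_{\rho\in\cP_{\beta,R}}W_2(p_L,\rho)\ge cL^{-2(\beta+1)} .
\]
\end{proposition}

The proof is in Appendix~\ref{app:single}. Unlike in the lower bounds of \cite{SA}, the bandwidth may depend on $L$. Accuracy $\Delta_n$ therefore requires $L\ge cn^{1/(4\beta+2d)}$ steps, even with infinite data.

\section{Minimax optimality of the drifting algorithm}\label{sec:stat}

Fix $\tau$ and $\eps$ as in Theorem~\ref{thm:pop}, and a constant $A\ge1/c_0$. In this section,
\begin{equation}\label{eq:tuning}
J=\min\bigl\{j:\sigma_j\le n^{-1/(2\beta+d)}\bigr\},\qquad L=\lceil A\log n\rceil,\qquad N\ge n .
\end{equation}

\subsection{An arbitrary training procedure}
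Here $f_{\ell+1}$ may be any generator computed from the data, the batches drawn so far, and independent randomness.

\begin{theorem}[End-to-end error bound]\label{thm:oracle}
Let $2\le r<\infty$ with $r>d/\beta$, and let $\gamma>0$. Put $\Delta_{\rm fit}=\max_{\ell<L}\|f_{\ell+1}-f_\ell^+\|_r$. There are $C,n_0$ such that for $n\ge n_0$, every $\rho\in\cP_{\beta,R}$ and every training procedure, the following holds with probability at least $1-1/n$:
\[
\Delta_{\rm fit}\le\sigma_J^{1+d/r+\gamma}\quad\Longrightarrow\quad W_2(q_L,\rho)\le(\log n)^C\bigl(\Delta_n+\Delta_{\rm fit}\bigr).
\]
\end{theorem}

For $\gamma<\beta-d/r$ the threshold exceeds $\Delta_n$ by a power of $n$. Fitting each step to accuracy $\Delta_n$ is therefore enough for the optimal rate.

\subsection{Least-squares generators}
We now remove the hypothesis on the fitting error, for two classes of generators.

\emph{Piecewise polynomials.} Fix $\nu$ with $\frac1{2\beta+d}<\nu<\frac1d$ and let $h=1/\lceil n^\nu\rceil$. The class $\mathcal G$ consists of the maps that are polynomial of degree at most $\lfloor\beta\rfloor+1$ on each cube of the grid of mesh $h$.

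\emph{ReLU networks.} A network is a finite sequence of units. Each unit applies the identity or the ReLU to an affine combination of the inputs and the earlier units, and the last $d$ units form the output. The class $\mathcal N_\ell$ consists of the networks $f$ with at most $(\ell+1)U$ units, coefficients bounded by $U$, and $|f|\le d+2\ell$ on $[0,1)^d$.

\begin{theorem}[Minimax optimality]\label{thm:ls}
There are constants $A_1,A_2,A_3$, depending only on $d$ and $\beta$, and constants $C,n_0$, with the following property. Suppose that either
\begin{enumerate}[label=\textup{(\alph*)}]
\item each $f_{\ell+1}$ minimizes \eqref{eq:loss} over $\mathcal G$; or
\item $U=\lceil n^{A_1}\rceil$, $N\ge n^{A_2}$, and each $f_{\ell+1}$ minimizes \eqref{eq:loss} over $\mathcal N_{\ell+1}$ up to an additive error $n^{-A_3}$.
\end{enumerate}
Then for $n\ge n_0$ and every $\rho\in\cP_{\beta,R}$, with probability at least $1-1/n$,
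\[
W_2(q_L,\rho)\le(\log n)^C\,n^{-\frac{\beta+1}{2\beta+d}} .
\]
The same bound holds in expectation.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:stat}. In case (a) one may take $N=n$. Training then consists of $O(n^2\log^2n)$ kernel evaluations and linear least-squares problems of bounded dimension. The generator has order $n^{\nu d}$ parameters. Any exponent $\nu d$ strictly between $d/(2\beta+d)$ and $1$ is allowed, so the generator can have nearly as many parameters as there are observations and still generalize optimally.

\section{Conclusion and future directions}
Multihead drifting learns smooth positive densities at the optimal rate in logarithmically many steps, with all of its sources of error included. Several restrictions remain. The largest bandwidth must be small in terms of $R$, and we do not decide what happens for an arbitrary one. The number of heads depends on $\beta$. The constants and the powers of $\log n$ are not optimized. The ReLU statement assumes near-global minimization of the loss, and its size budget grows linearly with $\ell$. Feature extractors, and targets on $\R^d$ or on submanifolds, are not covered. For the latter, the lower bound on the density would have to be replaced by a geometric condition.

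\appendix
\section{Proof strategy and preliminary estimates}\label{app:prelim}

\subsection{Proof strategy}
\begin{enumerate}[label=(\arabic*)]
\item \textbf{Approximate energies.} While the density varies little at scale $\eps$, the variable $\psi=(\rho-\eps^2\Delta)^{-1}p$ has a family of Lyapunov functionals. The quadratic one gives decay in $H^{-1}$. The exponential ones give an approximate maximum principle, which in turn keeps the local variation small (Appendix~\ref{app:global}).
\item \textbf{Finitely many heads.} The missing heads act as a small forcing. We propagate the $C^\beta$ norm with a polylogarithmic loss and obtain the bias (Appendix~\ref{app:finite}).
\item \textbf{Stability of the generator.} For the first $O(\log\log n)$ steps we let errors grow by a constant factor per step. After that the iteration is close to its linearization at $\rho$, whose powers are polylogarithmically bounded on $L^r$ (Appendix~\ref{app:shadow}).
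\end{enumerate}

\subsection{Kernels and norms}
In Appendices~\ref{app:prelim} and~\ref{app:global}, constants do not depend on $\tau$ or $\eps$ unless this is indicated. Put
\[
\alpha=\tfrac12\min(\beta,1),\qquad\omega=\eps^{\alpha/2},\qquad M_0=2e^{2R},\qquad\sigma=\sigma_J,\qquad \phi_j=\sigma_j^{-d}\phi(\cdot/\sigma_j).
\]
Convolutions are over $\R^d$. With $K(z)=-zk(z)$, we write
\[
m_j[\mu]=m^{\sigma_j}[\mu]=\sigma_j\frac{K_j*\mu}{k_j*\mu},\qquad\cM_J[\mu]=\sum_{j\le J}m_j[\mu].
\]
We have $K=\nabla\kappa$, where $\kappa=k$ for the Gaussian kernel and $\kappa=(1+|z|)k$ for the Laplace kernel. The Fourier transforms $\widehat\kappa(\xi)$ are $e^{-|\xi|^2/2}$ and $(d+1)(1+|\xi|^2)^{-(d+3)/2}$, respectively. Each component $\phi$ of $k,\kappa,K,\nabla K$ is Lipschitz and smooth away from $0$, with
\begin{equation}\label{eq:ker}
|\phi(z)|+|\nabla\phi(z)|+|z||\nabla^2\phi(z)|\le Ce^{-|z|/2}.
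\end{equation}
Since $d\ge2$, this gives $\phi\in W^{2,1}$. Set
\begin{equation}\label{eq:lambda}
\chi(\xi)=|\xi|^2\widehat\kappa(\xi),\qquad\lambda_J(\xi)=\sum_{j\le J}\chi(\sigma_j\xi),
\end{equation}
and use the same letter for a symbol and its Fourier multiplier. Then $\lambda_Jf=-\sum_{j\le J}(\nabla\cdot K)_j*f$. From the formulas for $\widehat\kappa$,
\begin{equation}\label{eq:symbol}
|\xi|^i|\nabla^i\lambda_J|\le C_i,\qquad\lambda_\infty\asymp\min(1,\eps^2|\xi|^2),\qquad0\le\lambda_\infty-\lambda_J\le C\min(1,\sigma^2|\xi|^2).
\end{equation}
We take $\tau\lambda_\infty\le1/2$ and put $S_J=I-\tau\lambda_J$, $S=S_\infty$. The projection onto gradient fields is $\Pi$.

Local variation is measured by
\[
[f]=\sup_{0<|x-y|\le\eps}\frac{|f(x)-f(y)|}{(|x-y|/\eps)^\alpha},\qquad\|f\|_*=\|f\|_\infty+[f].
\]
A density $p$ is called \emph{regular} if $M_0^{-1}\le p\le M_0$ and $[p]\le\omega$. Since $[\rho]\le C\omega^2$, the target is regular when $\eps$ is small. For all $z$ we have $|f(x-\sigma_jz)-f(x)|\le C2^{-j\alpha}(1+|z|)[f]$. Hence, if $\phi$ is $K$ or a first or second derivative of $k$ or $K$, all of which have integral zero,
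\begin{equation}\label{eq:cancel}
\|\phi_j*f\|_\infty+\|k_j*f-f\|_\infty\le C2^{-j\alpha}[f].
\end{equation}
Splitting a sum at $\sigma_j\approx|x-y|$ shows that
\begin{equation}\label{eq:sum}
\|g_j\|_\infty+\sigma_j\|\nabla g_j\|_\infty\le2^{-j\alpha}\ \text{ for all }j\quad\Longrightarrow\quad\Bigl\|\sum_jg_j\Bigr\|_*\le C.
\end{equation}
In particular $[Sf]\le C[f]$.

We use the standard H\"older calculus \cite[Appendix A]{Hor}. For $s>0$ and $0\le t\le s$,
\[
\|fg\|_{C^s}\le C\bigl(\|f\|_\infty\|g\|_{C^s}+\|f\|_{C^s}\|g\|_\infty\bigr),\qquad\|f\|_{C^t}\le C\|f\|_\infty^{1-t/s}\|f\|_{C^s}^{t/s}.
\]
If $\Theta$ is smooth with $\Theta(0)=0$ and $f$ is uniformly bounded, then $\|\Theta(f)\|_{C^s}\le C\|f\|_{C^s}$. If $X$ is a uniformly bi-Lipschitz diffeomorphism, then $\|D(X^{-1})\|_{C^s}\le C\|DX\|_{C^s}$ and
\begin{equation}\label{eq:comp}
\|f\circ X\|_{C^{s+1}}\le C\bigl(\|f\|_{C^{s+1}}+\|f\|_{C^1}\|DX\|_{C^s}\bigr).
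\end{equation}

\subsection{Three lemmas}
Let $P$ be the multiplier $\varphi(\eps\xi)$, where $\varphi$ is smooth, equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$.

\begin{lemma}[Multiplier bounds]\label{lem:mult}
Let $t\ge0$ be an integer.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On $L^r$ with $1<r<\infty$, and on $C^s$ with $s>0$ non-integer, $\Pi$ and $\lambda_J$ are bounded uniformly in $J$, and $\|S_J^t\|\le C(1+t)^{d+1}$.
\item $[S^tf]\le C(1+t)^{d+1}e^{-c\tau t}[f]+C_t\,\eps\|\nabla Pf\|_\infty$.
\item $\tau\sum_{t\ge0}\|\eps^2\nabla^2PS^t\|_{L^\infty\to L^\infty}\le C\log(1/\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is the Mikhlin multiplier theorem and its H\"older version, applied with \eqref{eq:symbol}.

For (ii), rescale so that $\eps=1$. The $i$th Littlewood-Paley block of $(I-P)f$ has sup norm at most $C2^{-i\alpha}[f]$. On its spectrum, the symbol of $S^t$ and its scale-invariant derivatives up to order $d+1$ are at most $C(1+t)^{d+1}e^{-c\tau t}$. Bernstein's inequality and \eqref{eq:sum} give the first term. For the second, $[S^tPf]\le\|S^t\nabla Pf\|_\infty\le C_t\|\nabla Pf\|_\infty$, because the symbol is smooth.

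For (iii), write $\lambda_\infty(\xi)=\Lambda(\eps\xi)$. The function $\Lambda$ is smooth, independent of $\eps$, and comparable to $|\cdot|^2$ on the support of $\varphi$. Put $b=1+\tau t$. In the variable $\zeta=\sqrt b\,\eps\xi$, the symbol is
\[
-b^{-1}\,\zeta\otimes\zeta\;\varphi(\zeta/\sqrt b)\,\bigl(1-\tau\Lambda(\zeta/\sqrt b)\bigr)^t .
\]
After multiplication by $b$, this family is bounded in the Schwartz class. So the operator norm is at most $C/b$. Summing the symbol over the nonzero frequencies of $\T^d$ also bounds the norm by $C\eps^{-d}e^{-c\tau t\eps^2}$. Use the first bound for $\tau t\le\eps^{-3}$ and the second beyond.
\end{proof}

\begin{lemma}[Change of variables]\label{lem:change}
Let $X-\id$ be periodic and $C^1$, with $\|DX-I\|_\infty\le\eta\le1/2$. For an operator $Q$, let $Q^Xf=(Q(f\circ X^{-1}))\circ X$. If $Q=\phi_j*$ with $\phi\in\{\nabla k,\nabla K\}$, then $\|Q^X-Q\|_{L^r\to L^r}\le C\eta$. Moreover, for $0<\theta<1$,
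\[
\|(\lambda_J^X-\lambda_J)f\|_*\le C\eta[f],\qquad\|(\lambda_J^X-\lambda_J)f\|_{C^\theta}\le C_{\theta,\eps}\,\eta\|f\|_{C^\theta}.
\]
\end{lemma}
\begin{proof}
The kernel of $Q^X-Q$ is $\mathcal K(x,y)=\phi_j(X(x)-X(y))\det DX(y)-\phi_j(x-y)$. Since $|X(x)-X(y)-(x-y)|\le\eta|x-y|$, the bound \eqref{eq:ker} gives $|\mathcal K|\le C\eta\sigma_j^{-d}e^{-|x-y|/(8\sigma_j)}$. This proves the first claim. For $\phi=\nabla\cdot K$, the same bound holds for $\sigma_j|\nabla_x\mathcal K|$, and $\int\mathcal K(x,y)\dd y=0$. So $f(y)$ may be replaced by $f(y)-f(x)$ in the integral and in its gradient. Now apply \eqref{eq:sum}, with exponent $\alpha$ or $\theta$.
\end{proof}

For a density $p$, write $\rat\phi=\phi_j*p/(k_j*p)$. Then
\begin{equation}\label{eq:ratio}
m_j[p]=\sigma_j\rat K,\qquad\sigma_j\nabla\rat\phi=\rat{\nabla\phi}-\rat\phi\otimes\rat{\nabla k}.
\end{equation}

\begin{lemma}[Velocity bounds]\label{lem:vel}
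If $p$ is regular, then
\begin{gather*}
\sigma_j^{-1}\|m_j[p]\|_\infty+\|\nabla m_j[p]\|_\infty\le C2^{-j\alpha}[p],\qquad\|\nabla m_j[p]\|_*\le C\sigma_j^{\alpha/2}\|p\|_{C^\beta},\\
\|\nabla\cM_J[p]\|_*\le C[p],\qquad\|p\,\nabla\cdot\cM_J[p]+\lambda_Jp\|_*\le C[p]^2.
\end{gather*}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:cancel} and \eqref{eq:ratio}. The second follows from \eqref{eq:ratio} and $\|p(\cdot-y)-p\|_*\le C|y|^{\alpha/2}\|p\|_{C^{3\alpha/2}}$. Next,
\[
p\nabla m_j[p]-(\nabla K)_j*p=(p-k_j*p)\rat{\nabla K}-p\,\rat K\otimes\rat{\nabla k}.
\]
Each product on the right contains two factors with sup norm at most $C2^{-j\alpha}[p]$ and seminorm at most $C[p]$. Its $\|\cdot\|_*$ norm is therefore at most $C2^{-j\alpha}[p]^2$. Sum over $j$, and bound $\sum_j(\nabla K)_j*p$ by \eqref{eq:sum}.
\end{proof}

\section{Global convergence with all heads}\label{app:global}

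\subsection{Coercivity}
Let $\cL=\rho-\eps^2\Delta$. Given functions $b_j$ with $|b_j-1|\le C\omega2^{-j\alpha}$, define
\[
\cB_j\mu=\sigma_jK_j*\mu-m_j[\rho]\,k_j*\mu,\qquad\cB=\sum_{j\ge0}b_j\cB_j .
\]
Note that $\cB_j\rho=0$, and that
\begin{equation}\label{eq:flux}
m_j[p]-m_j[\rho]=\frac{\cB_jp}{k_j*p}.
\end{equation}
Thus $p\,V_\infty[\rho,p]=-\cB p$ for the choice $b_j=p/(k_j*p)$, which is allowed when $p$ is regular.

\begin{lemma}[Weighted coercivity]\label{lem:coer}
Let $\g>0$ be periodic with $\eps|\nabla\log\g|\le C\omega^{1/2}$. If $\eps$ is small, then for $\psi\in H^1$ and $Y=\g\nabla\psi$,
\[
\|\g\,\cB\cL\psi\|_2\le C\eps^2\|Y\|_2,\qquad\int Y\cdot\g\,\cB\cL\psi\ge c\,\eps^2\|Y\|_2^2.
\]
\end{lemma}
\begin{proof}
Since $\cB_j\rho=0$,
\[
\cB_j(\rho\psi)(x)=\int\bigl(\sigma_jK_j(y)-m_j[\rho](x)k_j(y)\bigr)\,\rho(x-y)\,\bigl(\psi(x-y)-\psi(x)\bigr)\dd y .
\]
Replacing $\rho(x-y)$ by $\rho(x)$ and dropping $m_j[\rho]$ leaves $\rho\,\sigma_j^2\kappa_j*\nabla\psi$. Also, with $\chi_j$ the multiplier $\chi(\sigma_j\xi)$,
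\[
\cB_j(-\Delta\psi)=\chi_j\nabla\psi+\sigma_j^{-1}m_j[\rho]\,(\nabla k)_j*\nabla\psi .
\]
Lemma~\ref{lem:vel} and the bound on $b_j-1$ now give the pointwise estimate
\begin{multline*}
\bigl|b_j\cB_j\cL\psi-\rho\,\sigma_j^2\kappa_j*\nabla\psi-\eps^2\chi_j\nabla\psi\bigr|(x)\\
\le C\eps^2\omega2^{-j\alpha}\int e^{-|z|/4}\Bigl(|\nabla\psi(x-\sigma_jz)|+\int_0^1|\nabla\psi(x-t\sigma_jz)|\dd t\Bigr)\dd z .
\end{multline*}
For $0\le t\le1$ we have $|\g(x)/\g(x-t\sigma_jz)-1|\le C\omega^{1/2}2^{-j}e^{|z|/8}$. We may therefore move $\g$ inside all the convolutions and sum over $j$. With $G=\sum_j\sigma_j^2\kappa_j*$, this yields
\[
\bigl\|\g\,\cB\cL\psi-\rho\,GY-\eps^2\lambda_\infty Y\bigr\|_2\le C\omega^{1/2}\eps^2\|Y\|_2 .
\]
The first claim follows. For the second, write $\rho=\frac12e^{-R}+b^2$, where $[b]\le C\omega$. The symbol of $G$ is positive and $\|bG-Gb\|_{L^2\to L^2}\le C\omega\eps^2$. Hence $\int Y\cdot b^2GY\ge-C\omega\eps^2\|Y\|_2^2$. Finally, the symbol of $\frac12e^{-R}G+\eps^2\lambda_\infty$ is at least $c\eps^2$: use the first term for $\eps|\xi|\le1$ and the second otherwise.
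\end{proof}

\subsection{A family of Lyapunov functionals}
Let $\Phi''(t)=e^{\vartheta t}$, and define
\[
H(\psi)=\int\rho\,\Phi(\psi)+\frac{\eps^2}2\,\Phi''(\psi)|\nabla\psi|^2 .
\]

\begin{lemma}[Energy step]\label{lem:energy}
Suppose that $\cL\zeta=-\tau\nabla\cdot\cJ$, where $|\cJ+\cB\cL\psi|\le C(\omega|\cB\cL\psi|+|w|)$ pointwise for some $w\in L^2$. Assume either that $\vartheta=0$, or that $|\vartheta|=\omega^{-1/2}$ and $\eps\|\nabla\psi\|_\infty+\|\zeta\|_\infty\le C\omega$. If $\tau\le\tau_0$ and $\eps\le\eps_0(\tau)$, then
\[
H(\psi+\zeta)\le H(\psi)-c\tau\eps^2\int\Phi''(\psi)|\nabla\psi|^2+C\eps^{-2}\int\Phi''(\psi)|w|^2 .
\]
\end{lemma}
\begin{proof}
Take $\g=e^{\vartheta\psi/2}$ and $Y=\g\nabla\psi$. Since $|\vartheta\zeta|\le C\omega^{1/2}$, Taylor's formula gives
\[
H(\psi+\zeta)-H(\psi)\le\int\bigl(\rho\,\Phi'(\psi)\zeta+\eps^2\Phi''(\psi)\nabla\psi\cdot\nabla\zeta\bigr)+C\int\g^2\bigl(\zeta^2+\eps^2|\nabla\zeta|^2\bigr)+C\omega^{1/2}\eps^2\|Y\|_2^2 .
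\]
Test the equation for $\zeta$ against $\Phi'(\psi)$. The first integral equals $\tau\int Y\cdot\g\cJ$, which by Lemma~\ref{lem:coer} is at most $-c\tau\eps^2\|Y\|_2^2+C\tau\|Y\|_2\|\g w\|_2$.

Next test the equation against $\g^2\zeta$, and absorb the terms containing $\nabla\g$. The second integral is at most
\[
C\tau^2\eps^{-2}\|\g\cJ\|_2^2\le C\tau^2\bigl(\eps^2\|Y\|_2^2+\eps^{-2}\|\g w\|_2^2\bigr).
\]
Apply Young's inequality, then choose $\tau$ small, and then $\omega^{1/2}$ small compared with $\tau$.
\end{proof}

Take $\Phi(t)=(t-1)^2/2$ and $\cL\psi=\rho+\delta$ with $\int\delta=0$. Then $2H(\psi)=\int\delta\,\cL^{-1}\delta=:\|\delta\|_\cL^2$. This norm is equivalent to $\|\delta\|_{H^{-1}}$, with constants depending on $\eps$. Since $\int\rho(\psi-1)=0$, Poincar\'e's inequality gives $H(\psi)\le C\|\nabla\psi\|_2^2$. Thus, whenever $|\cJ+\cB\delta|\le C(\omega|\cB\delta|+|w|)$,
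\begin{equation}\label{eq:contract}
\|\delta-\tau\nabla\cdot\cJ\|_\cL^2\le(1-c\tau\eps^2)\|\delta\|_\cL^2+C\eps^{-2}\|w\|_2^2 .
\end{equation}

\subsection{Propagation of regularity at the largest scale}

\begin{proposition}[Global stability under forcing]\label{prop:global}
Let $\tau\le\tau_0$ and $\eps\le\eps_0(\tau)$. Let $p_0=1$ and $p_{i+1}=(T_i)_\#p_i$, where $T_i=\id+\tau V_i$ and $V_i=V_\infty[\rho,p_i]+w_i$. Suppose that
\[
\sum_{i\le t}\bigl(\|w_i\|_\infty+\|\nabla w_i\|_*\bigr)\le\eps^3 .
\]
Then $p_0,\dots,p_{t+1}$ are regular. For $i\le t$, the map $T_i$ is a diffeomorphism, and $\delta_i=p_i-\rho$ satisfies
\begin{equation}\label{eq:decay}
\|\delta_{i+1}\|_\cL^2\le(1-c\tau\eps^2)\|\delta_i\|_\cL^2+C\eps^{-2}\|w_i\|_2^2 .
\end{equation}
\end{proposition}
\begin{proof}
Assume that $p_0,\dots,p_\ell$ are regular, with $\ell\le t$. We show that $p_{\ell+1}$ is regular.

\medskip\noindent\textbf{Step 1: two forms of the update.}
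For $i\le\ell$, Lemma~\ref{lem:vel} gives $\|V_i\|_\infty\le C\eps\omega$ and $\|\nabla V_i\|_*\le C\omega$. So $T_i$ is a diffeomorphism, and $p_{i+1}\circ T_i=p_i/\det DT_i$. Expand the determinant, and use the last bound of Lemma~\ref{lem:vel} together with $[\rho]\le C\omega^2$. We get
\begin{equation}\label{eq:lag}
\|p_{i+1}\circ T_i-Sp_i\|_*\le C\omega^2,\qquad\|p_{i+1}-p_i\|_\infty\le C\omega .
\end{equation}
We also have $p_{i+1}=p_i-\tau\nabla\cdot\cJ_i$, where $\cJ_i=\int_0^1(\id+s\tau V_i)_\#(p_iV_i)\dd s$. At $x=y+s\tau V_i(y)$, the integrand is $p_i(y)V_i(y)/\det(I+s\tau\nabla V_i(y))$. There $|p_i(y)-p_i(x)|\le\omega$ and $|V_i(y)-V_i(x)|\le C\omega|V_i(y)|$. Hence
\begin{equation}\label{eq:eul}
|\cJ_i-p_iV_i|\le C\omega|V_i|\quad\text{pointwise}.
\end{equation}
By \eqref{eq:flux}, $\cJ_i$ satisfies the hypothesis of Lemma~\ref{lem:energy} with $\cL\psi=p_i$ and $w=w_i$. This proves \eqref{eq:decay}.

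\medskip\noindent\textbf{Step 2: low frequencies.}
By \eqref{eq:cancel}, \eqref{eq:eul} and Lemma~\ref{lem:vel}, the field $\cJ_i'=\cJ_i+\sum_j\sigma_jK_j*p_i$ satisfies $\|\cJ_i'\|_\infty\le C\eps\omega^2$. Moreover $p_{i+1}=Sp_i-\tau\nabla\cdot\cJ_i'$. Duhamel's formula from $p_0=1$ and Lemma~\ref{lem:mult}(iii) give
\begin{equation}\label{eq:low}
\eps\|\nabla Pp_i\|_\infty\le C\omega^2\log(1/\eps),\qquad i\le\ell .
\end{equation}

\medskip\noindent\textbf{Step 3: local variation.}
Fix $t_0=t_0(\tau)$ such that the first coefficient in Lemma~\ref{lem:mult}(ii) is at most $1/4$. Let $i_0=\max(0,\ell+1-t_0)$. For $i_0\le i\le\ell+1$, put $X_i=T_{i-1}\circ\dots\circ T_{i_0}$ and $\tilde p_i=p_i\circ X_i$. Then $\|DX_i-I\|_\infty\le C_\tau\omega$. By \eqref{eq:lag} and Lemma~\ref{lem:change}, $\|\tilde p_{i+1}-S\tilde p_i\|_*\le C_\tau\omega^2$. Therefore
\[
[\tilde p_{\ell+1}]\le[S^{\ell+1-i_0}p_{i_0}]+C_\tau\omega^2\le\frac\omega4+C_\tau\omega^2\log(1/\eps).
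\]
The last inequality uses \eqref{eq:low} if $i_0>0$, and $p_0=1$ if $i_0=0$. Composition with $X_{\ell+1}^{-1}$ multiplies the seminorm by $1+o(1)$ as $\eps\to0$. So $[p_{\ell+1}]\le\omega$ for small $\eps$.

\medskip\noindent\textbf{Step 4: an approximate maximum principle.}
For $i\le\ell+1$, let $\psi_i=\cL^{-1}p_i$ and $g_i=p_i/\rho$, so that $[g_i]\le C\omega$. For each $x_0$,
\[
\cL\bigl(\psi_i-g_i(x_0)\bigr)=\rho\,\bigl(g_i-g_i(x_0)\bigr).
\]
By the maximum principle, $\cL^{-1}$ is a positive operator dominated by $(e^{-R}-\eps^2\Delta)^{-1}$. The kernel of the latter has bounded mass and first moment at most $C\eps$. Evaluating at $x_0$ gives $\|\psi_i-g_i\|_\infty\le C\omega$. Hence $\eps^2\|\Delta\psi_i\|_\infty\le C\omega$, and $\psi_i$ oscillates by at most $C\omega$ on balls of radius $\eps$. The interior gradient estimate gives $\eps\|\nabla\psi_i\|_\infty\le C\omega$. By \eqref{eq:lag}, we also have $\|\psi_{i+1}-\psi_i\|_\infty\le C\omega$ for $i\le\ell$.

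We can now apply Lemma~\ref{lem:energy} with $\vartheta=\pm\omega^{-1/2}$ and $\Phi(s)=\vartheta^{-2}e^{\vartheta s}$. It gives
\[
H(\psi_{i+1})\le\bigl(1+C\vartheta^2\eps^{-2}\|w_i\|_\infty^2\bigr)H(\psi_i),
\]
and the product of these factors is bounded. Since $\eps|\vartheta|\|\nabla\psi_i\|_\infty\le1$,
\[
c\,\eps^d\max e^{\vartheta\psi_{\ell+1}}\le\vartheta^2H(\psi_{\ell+1})\le C\vartheta^2H(\psi_0)\le C\max e^{\vartheta\psi_0}.
\]
Take logarithms, for both signs of $\vartheta$. The range of $g_{\ell+1}$ lies within $C\omega^{1/2}\log(1/\eps)$ of the range of $g_0=1/\rho$, which is contained in $[e^{-R},e^R]$. So $M_0^{-1}\le p_{\ell+1}\le M_0$ for small $\eps$.
\end{proof}

From now on $\tau$ and $\eps$ are fixed, and constants may depend on them. Regular densities are then bounded in $C^\alpha$. For a regular $p$,
\begin{equation}\label{eq:interp}
W_2(p,\rho)\le C\|p-\rho\|_{H^{-1}},\qquad\|p-\rho\|_\infty\le C\|p-\rho\|_{H^{-1}}^c .
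\end{equation}
The first bound is the Benamou-Brenier estimate along the segment from $p$ to $\rho$ \cite{Peyre}. The second follows by mollification. Proposition~\ref{prop:global} with $w_i=0$ now proves Theorem~\ref{thm:pop}(i).

\section{Finitely many heads}\label{app:finite}
From here on, $J$ is finite and sufficiently large. We write $a_\ell=e^{-c\ell}+\sigma^c$, where $c$ may decrease from line to line. Note that $J^C\sigma^c\to0$ as $J\to\infty$.

\begin{lemma}[The nonlinear part is smoothing]\label{lem:smooth}
Let $p$ be regular and $u=\log p$. Let $0\le\gamma\le\alpha/2$, and let $s>0$ and $s+\gamma$ be non-integers. Then
\[
\|\cM_J[p]\|_{C^{s+1}}+\|\nabla\cdot\cM_J[p]+\lambda_Ju\|_{C^{s+\gamma}}\le C(1+\|u\|_{C^s}).
\]
\end{lemma}
\begin{proof}
Put $x=1+\|u\|_{C^s}$ and $D_y=u(\cdot-y)-u$. For $\phi$ as in \eqref{eq:cancel},
\[
\rat\phi-\phi_j*u=\rat\phi\Bigl(1-\frac{k_j*p}p\Bigr)+\int\phi_j(y)\bigl(e^{D_y}-1-D_y\bigr)\dd y .
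\]
The functions $\rat\phi$ and $1-k_j*p/p$ have sup norm at most $C\sigma_j^\alpha$ and $C^s$ norm at most $Cx$. Any product of at least two of them therefore has $C^s$ norm at most $C\sigma_j^\alpha x$. In the same way, $\|e^{D_y}-1-D_y\|_{C^s}\le C|y|^\alpha x$.

Let $\mathcal R_j=m_j[p]-\sigma_jK_j*u$. Using \eqref{eq:ratio} up to twice, we get $\|\nabla^i\mathcal R_j\|_{C^s}\le C\sigma_j^{1-i+\alpha}x$ for $i=0,1,2$. By interpolation, $\|\mathcal R_j\|_{C^{s+1+\gamma}}\le C\sigma_j^{\alpha-\gamma}x$, which is summable in $j$. The linear part $\sum_j\sigma_jK_j*u$ has divergence $-\lambda_Ju$, and Lemma~\ref{lem:mult}(i) bounds it in $C^{s+1}$ by $Cx$.
\end{proof}

\begin{proposition}[The population trajectory]\label{prop:finite}
For $i\le\ell\le J^2$, the density $p_\ell$ in \eqref{eq:pop} is regular, $F_\ell$ is uniformly bi-Lipschitz, and
\begin{gather}
\|p_\ell-\rho\|_\infty+\|V_\ell\|_{C^1}\le Ca_\ell,\qquad\|F_\ell\circ F_i^{-1}-\id\|_{C^1}\le Ca_i,\label{eq:small}\\
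x_\ell:=1+\|\log p_\ell\|_{C^\beta}\le J^C.\label{eq:high}
\end{gather}
\end{proposition}
\begin{proof}
We argue by induction. Suppose that $p_\ell$ is regular and $x_\ell\le\sigma^{-\alpha/4}$ for all $\ell\le t$, where $t<J^2$.

\medskip\noindent\textbf{Step 1: decay.}
We have $V_\ell=V_\infty[\rho,p_\ell]+w_\ell$, with $w_\ell=\sum_{j>J}(m_j[p_\ell]-m_j[\rho])$. Lemma~\ref{lem:vel} gives $\|w_\ell\|_\infty\le C\sigma$ and $\|\nabla w_\ell\|_*\le C\sigma^{\alpha/4}$. So Proposition~\ref{prop:global} applies, and $p_{t+1}$ is regular. By \eqref{eq:decay} and \eqref{eq:interp}, $\|p_\ell-\rho\|_\infty\le Ca_\ell$ for $\ell\le t+1$. By \eqref{eq:ratio},
\[
\|m_j[p_\ell]-m_j[\rho]\|_{C^1}\le C\min\bigl(\sigma_j^\alpha,\|p_\ell-\rho\|_\infty\bigr)\le C\sigma_j^{\alpha/2}a_\ell^{1/2}.
\]
Summing over $j$, and then over the steps, gives \eqref{eq:small} and the bi-Lipschitz bound up to time $t+1$.

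\medskip\noindent\textbf{Step 2: one step in $C^\beta$.}
Write $\beta=b+\theta$ with $b=\lfloor\beta\rfloor$. Put $u_\ell=\log p_\ell$ and $u^+=u_{\ell+1}\circ T_\ell=u_\ell-\log\det DT_\ell$. Lemma~\ref{lem:smooth} gives $\|V_\ell\|_{C^{\beta+1}}\le Cx_\ell$. Hence $\|u^+\|_{C^\beta}\le Cx_\ell$, and $\log\det DT_\ell-\tau\nabla\cdot V_\ell$ has $C^\beta$ norm at most $Ca_\ell x_\ell$. Apply Lemma~\ref{lem:smooth} again, with $s=\beta-\gamma$ and $0<\gamma<\min(\alpha/2,\theta)$, and interpolate. We obtain
\[
\|u^+-S_Ju_\ell\|_{C^\beta}\le C\bigl(a_\ell x_\ell+x_\ell^{1-c}\bigr).
\]
Suppose $b\ge1$, and write $T_\ell^{-1}=\id+v$. By the chain rule, $\nabla^bu_{\ell+1}-(\nabla^bu^+)\circ T_\ell^{-1}$ is a sum of terms
\[
(\nabla^iu^+)\circ T_\ell^{-1}\ \prod_{e=1}^{e_0}\nabla^{1+i_e}v,\qquad i\ge1,\quad e_0\ge1,\quad i+\sum_ei_e=b .
\]
Interpolation gives $\|u^+\|_{C^s}\le Cx_\ell^{s/\beta}$ for $s\le\beta$, and $\|\nabla v\|_{C^s}\le Ca_\ell^{1/\beta}x_\ell^{s/\beta}$ for $s\le\beta-1$. Each term thus has $C^\theta$ norm at most $Ca_\ell^{1/\beta}x_\ell$. If $b=0$ there are no such terms. In both cases, $\mathsf u_\ell=\nabla^bu_\ell$ satisfies
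\begin{equation}\label{eq:topder}
\|\mathsf u_{\ell+1}\circ T_\ell-S_J\mathsf u_\ell\|_{C^\theta}\le C\bigl(a_\ell x_\ell+x_\ell^{1-c}\bigr).
\end{equation}
Since $x_\ell\asymp1+\|\mathsf u_\ell\|_{C^\theta}$, this implies $x_{\ell+1}\le Cx_\ell$.

\medskip\noindent\textbf{Step 3: two phases.}
Let $\ell_0=\lceil A'\log J\rceil$, with $A'$ chosen below. For $\ell\le\min(\ell_0,t+1)$ we have $x_\ell\le C^{\ell_0}$, which is at most a power of $J$. If $t+1>\ell_0$, put $\tilde{\mathsf u}_\ell=\mathsf u_\ell\circ F_\ell\circ F_{\ell_0}^{-1}$ and $\bar x=\max_{\ell_0\le\ell\le t+1}x_\ell$. By \eqref{eq:small}, \eqref{eq:topder} and Lemma~\ref{lem:change},
\[
\|\tilde{\mathsf u}_{\ell+1}-S_J\tilde{\mathsf u}_\ell\|_{C^\theta}\le C\bigl(a_{\ell_0}\bar x+\bar x^{1-c}\bigr),\qquad\ell_0\le\ell\le t .
\]
Duhamel's formula and Lemma~\ref{lem:mult}(i) give $\bar x\le CJ^{2d+4}(x_{\ell_0}+a_{\ell_0}\bar x+\bar x^{1-c})$. Choose $A'$ so that $CJ^{2d+4}a_{\ell_0}\le1/2$. Then $\bar x\le J^C\le\sigma^{-\alpha/4}$, which closes the induction.
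\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}(ii)]
By \eqref{eq:flux} and $\cB_j\rho=0$, we have $\|w_\ell\|_2\le C\sigma\|\delta_\ell\|_2$. Split $\delta_\ell$ at frequency $\eta/\sigma$ and use \eqref{eq:high}:
\[
\|w_\ell\|_2\le C\eta\|\delta_\ell\|_{H^{-1}}+C_\eta J^C\sigma^{\beta+1}.
\]
For a small constant $\eta$, the first term is absorbed in \eqref{eq:decay}. Thus $\|\delta_\ell\|_{H^{-1}}\le Ce^{-c\ell}+J^C\sigma^{\beta+1}$, and \eqref{eq:interp} gives the $W_2$ bound. Next, by \eqref{eq:comp},
\[
\|F_{\ell+1}-\id\|_{C^{\beta+1}}\le(1+Ca_\ell)\|F_\ell-\id\|_{C^{\beta+1}}+J^C .
\]
Since $\sum_{\ell\le J^2}a_\ell\le C$, the second bound follows.
\end{proof}

\section{Stability of the generator}\label{app:shadow}
Fix $2\le r<\infty$. For a regular density $p$ and a vector field $v$, define
\[
\cA_pv=-\sum_{j\le J}\frac{(\nabla K)_j*(pv)-\sigma_j^{-1}m_j[p]\,(\nabla k)_j*(pv)}{k_j*p},
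\]
where $(\nabla\phi)_j*y$ stands for $\sum_i(\partial_i\phi)_j*y_i$.

\begin{lemma}[Rough perturbations]\label{lem:rough}
Let $p$ be regular, let $v\in L^r(\T^d;\R^d)$, and put $q=(\id+v)_\#p$. If $\eta=\sigma^{-1-d/r}\|v\|_r$ is smaller than a constant, then
\begin{equation}\label{eq:denom}
(2M_0)^{-1}\le k_j*q\le2M_0\qquad\text{for all }j\le J,
\end{equation}
and
\[
\|\cM_J[q]-\cM_J[p]-\cA_pv\|_r\le C\eta^{1/2}\|v\|_r,\qquad\|\cM_J[q]-\cM_J[p]\|_{W^{1,\infty}}\le C\eta^{1/2}.
\]
If $r>2$, the last bound improves to $C\eta$.
\end{lemma}
\begin{proof}
Fix $j$ and rescale space so that $\sigma_j=1$. The rescaled displacement, still written $v$, has $L^r$ norm $\eta_j=\sigma_j^{-1-d/r}\|v\|_r\le2^{j-J}\eta$ on a period cell. For $\phi\in\{k,K\}$,
\[
\phi*(q-p)(x)=\int\bigl(\phi(x-y-v(y))-\phi(x-y)\bigr)p(y)\dd y .
\]
For $|v|\le1$, the bound \eqref{eq:ker} gives
\begin{align*}
|\phi(z-v)-\phi(z)|&\le Ce^{-|z|/4}|v|,\\
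|\phi(z-v)-\phi(z)+\nabla\phi(z)v|&\le Ce^{-|z|/4}|z|^{-1/2}|v|^{3/2},\\
|\nabla\phi(z-v)-\nabla\phi(z)|&\le Ce^{-|z|/4}\min\bigl(|z|^{-1/2}|v|^{1/2},\,|z|^{-1}|v|\bigr).
\end{align*}
For $|v|>1$ the same bounds hold once the terms evaluated at $z-v$ are removed. The set $\{|v|>1\}$ has measure at most $\eta_j^r$ per cell, so the removed terms contribute at most $C\eta_j^2$ in $L^r$ and in $L^\infty$. Young's inequality now gives
\begin{gather*}
\|\phi*(q-p)\|_\infty+\|\phi*(q-p)\|_r\le C\eta_j,\\
\|\phi*(q-p)+\nabla\phi*(pv)\|_r\le C\eta_j^{3/2},\qquad\|\nabla\phi*(q-p)\|_\infty\le C\eta_j^{1/2}.
\end{gather*}
Here we used that $e^{-|z|/4}|z|^{-1/2}$ belongs to $L^{(2r)'}$. If $r>2$, then $e^{-|z|/4}|z|^{-1}\in L^{r'}$, and the last bound is $C\eta_j$.

The first estimate proves \eqref{eq:denom}. Insert the others in \eqref{eq:ratio} and in
\[
m_j[q]-m_j[p]=\frac{\sigma_jK_j*(q-p)-m_j[p]\,k_j*(q-p)}{k_j*q}.
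\]
In the original variables, the remainder for head $j$ has $L^r$ norm at most $C\sigma_j^{1+d/r}\eta_j^{3/2}=C\eta_j^{1/2}\|v\|_r$. All the sums over $j$ are geometric.
\end{proof}

\begin{lemma}[Linear stability]\label{lem:lin}
For every regular $p$, $\|\cA_p\|_{L^r\to L^r}\le C$. Moreover, $\|(I-\tau\cA_\rho)^\ell\|_{L^r\to L^r}\le J^C$ for $\ell\le J^2$.
\end{lemma}
\begin{proof}
Put $y=pv$ and $b_j=p/(k_j*p)$. Then $p\,\cA_pv=A_Jy$, where
\[
A_J=\lambda_J\Pi+\sum_{j\le J}E_j,\qquad E_jy=(1-b_j)(\nabla K)_j*y+b_j\sigma_j^{-1}m_j[p]\,(\nabla k)_j*y .
\]
The two coefficients in $E_j$ are bounded in $C^\alpha$ and have sup norm at most $C\sigma_j^\alpha$. With Lemma~\ref{lem:mult}(i), this proves the first claim.

Now let $p=\rho$, $E=\sum_{j\le J}E_j$ and $\delta=-\nabla\cdot y$. We need two bounds on $E$. First, $E_jy=E_j\Pi y$, so $\|E_jy\|_r\le C\min(\sigma_j^\alpha\|y\|_r,\ \sigma_j^{-d/2}\|\delta\|_{H^{-1}})$. Second, a translation by $z$ changes $E_jy$ by at most $C\sigma_j^{\alpha/2}|z|^{\alpha/2}\|y\|_2$ in $L^2$. Summing over $j$,
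\begin{equation}\label{eq:E}
\|Ey\|_r\le C\|y\|_r^{1-c}\|\delta\|_{H^{-1}}^c,\qquad\|Ey\|_{H^{\alpha/4}}\le C\|y\|_2 .
\end{equation}
Let $y_{\ell+1}=y_\ell-\tau A_Jy_\ell$, $\delta_\ell=-\nabla\cdot y_\ell$ and $\bar y=\max_{\ell\le J^2}\|y_\ell\|_r$. With $\mathbf S=I-\tau\lambda_J\Pi$,
\begin{equation}\label{eq:duh}
y_\ell=\mathbf S^\ell y_0-\tau\sum_{i<\ell}\mathbf S^{\ell-1-i}Ey_i .
\end{equation}
The operator $\mathbf S^\ell=I-\Pi+S_J^\ell\Pi$ is a contraction on each $H^s$, and has norm at most $J^C$ on $L^r$.

Put $w_\ell=(A_\infty-A_J)y_\ell$. By \eqref{eq:symbol}, $\lambda_\infty-\lambda_J$ maps $H^{\alpha/4}$ to $L^2$ with norm at most $C\sigma^{\alpha/4}$. Hence \eqref{eq:E} and \eqref{eq:duh} give
\[
\|w_\ell\|_2\le C\|y_0\|_r+CJ^2\sigma^{\alpha/4}\bar y .
\]
Since $A_\infty y_\ell=\cB\delta_\ell$, we have $\delta_{\ell+1}=\delta_\ell-\tau\nabla\cdot(-\cB\delta_\ell+w_\ell)$. By \eqref{eq:contract}, $\|\delta_\ell\|_{H^{-1}}$ obeys the same bound as $\|w_\ell\|_2$. Returning to \eqref{eq:duh},
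\[
\bar y\le J^C\Bigl(\|y_0\|_r+\bar y^{\,1-c}\bigl(\|y_0\|_r+\sigma^{\alpha/4}\bar y\bigr)^c\Bigr).
\]
Young's inequality gives $\bar y\le J^C\|y_0\|_r$ for large $J$.
\end{proof}

\begin{proposition}[Errors do not compound]\label{prop:shadow}
Fix $\gamma,C_1>0$. Let $f_0=\id,f_1,\dots,f_t$ be generators with laws $q_\ell$, where $t\le J^2$, and put $v_\ell=f_\ell-F_\ell$. Suppose that for all $\ell<t$,
\begin{gather}
\|v_\ell\|_r\le\sigma^{1+d/r+\gamma},\label{eq:tube}\\
\bigl\|f_{\ell+1}-f_\ell-\tau V_J[\rho,q_\ell]\circ f_\ell\bigr\|_r\le\Delta+C_1(e^{-\gamma\ell}+\sigma^\gamma)\|v_\ell\|_r.\label{eq:defect}
\end{gather}
Then $\|v_\ell\|_r\le J^C\Delta$ for all $\ell\le t$.
\end{proposition}
\begin{proof}
Let $\bar v_\ell=v_\ell\circ F_\ell^{-1}$. Then $q_\ell=(\id+\bar v_\ell)_\#p_\ell$ and $\|\bar v_\ell\|_r\asymp\|v_\ell\|_r$. By Lemma~\ref{lem:rough} and \eqref{eq:small}, the field $V^q_\ell=V_J[\rho,q_\ell]$ has Lipschitz constant at most $Ca_\ell$. In the decomposition
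\begin{equation}\label{eq:split}
V^q_\ell\circ f_\ell=V_\ell\circ F_\ell+(V^q_\ell-V_\ell)\circ F_\ell+\bigl(V^q_\ell\circ f_\ell-V^q_\ell\circ F_\ell\bigr),
\end{equation}
the last term is therefore at most $Ca_\ell|v_\ell|$. Lemma~\ref{lem:rough} linearizes the middle term. Thus
\[
\bigl\|v_{\ell+1}-\bigl((I-\tau\cA_{p_\ell})\bar v_\ell\bigr)\circ F_\ell\bigr\|_r\le\Delta+Ca_\ell\|v_\ell\|_r .
\]
In particular $\|v_{\ell+1}\|_r\le C\|v_\ell\|_r+\Delta$. As $v_0=0$, this proves the claim up to time $\ell_0=\lceil A'\log J\rceil$, for any constant $A'$.

For $\ell\ge\ell_0$, let $X=F_\ell\circ F_{\ell_0}^{-1}$ and $\tilde v_\ell=\bar v_\ell\circ X=v_\ell\circ F_{\ell_0}^{-1}$. Each head of $\cA_{p_\ell}$ is built from convolutions and from multiplications by functions bounded in $C^\alpha$. By \eqref{eq:small}, these functions composed with $X$ differ from the corresponding functions for $\rho$ by at most $Ca_{\ell_0}^\alpha$. Lemma~\ref{lem:change} handles the convolutions. Hence $\|\cA_{p_\ell}^X-\cA_\rho\|_{L^r\to L^r}\le CJa_{\ell_0}^\alpha$, and
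\[
\|\tilde v_{\ell+1}-(I-\tau\cA_\rho)\tilde v_\ell\|_r\le C\Delta+CJa_{\ell_0}^\alpha\|v_\ell\|_r .
\]
By Duhamel's formula and Lemma~\ref{lem:lin}, the quantity $\mathsf v=\max_{\ell_0\le\ell\le t}\|v_\ell\|_r$ satisfies
\[
\mathsf v\le J^C\bigl(\|v_{\ell_0}\|_r+\Delta+a_{\ell_0}^\alpha\mathsf v\bigr),
\]
with $C$ independent of $A'$. Choose $A'$ so that $J^Ca_{\ell_0}^\alpha\le1/2$.
\end{proof}

\section{Proofs of the statistical results}\label{app:stat}
With the choice \eqref{eq:tuning} and $n$ large, we have $J\asymp\log n$, $L\le J^2$ and $\sigma^{\beta+1}\asymp\Delta_n\ge n^{-1/2}$. Theorem~\ref{thm:pop}(ii) gives $W_2(p_L,\rho)\le J^C\Delta_n$. Coupling through the latent variable,
\begin{equation}\label{eq:final}
W_2(q_L,\rho)\le\|v_L\|_r+J^C\Delta_n .
\end{equation}

\begin{lemma}[Sampling error]\label{lem:sample}
Let the probability measure $q$ satisfy \eqref{eq:denom}, and let $\widehat q$ be the empirical measure of at least $n$ independent draws from $q$. With probability at least $1-n^{-3}$,
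\[
\|\cM_J[\widehat q]-\cM_J[q]\|_\infty\le CJ^2\Delta_n,\qquad\operatorname{Lip}(\cM_J[\widehat q])\le CJ .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:denom}, every ball of radius $\sigma_j$ has mass at most $C\sigma_j^d$. For $\phi\in\{k,K\}$, the periodization of $\phi_j(x-\cdot)$ is therefore bounded by $C\sigma_j^{-d}$ and has variance at most $C\sigma_j^{-d}$. It is also $C\sigma_j^{-d-1}$-Lipschitz in $x$. Bernstein's inequality on a grid of mesh $n^{-C}$ gives, with the stated probability,
\[
\|\phi_j*(\widehat q-q)\|_\infty\le C\sqrt{\frac{\log n}{n\sigma_j^d}}=o(1)\qquad\text{for all }j\le J .
\]
The empirical denominators are then bounded above and below. As $d\ge2$,
\[
\|m_j[\widehat q]-m_j[q]\|_\infty\le C\sigma^{1-d/2}\sqrt{\log n/n}\le CJ\Delta_n .
\]
Balls of radius $\sigma_j$ also have $\widehat q$-mass at most $C\sigma_j^d$, so \eqref{eq:ratio} gives $\operatorname{Lip}(m_j[\widehat q])\le C$. Sum over $j$.
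\end{proof}

Let $\Omega$ be the event that Lemma~\ref{lem:sample} holds for the data, and for each batch $\ell<L$ such that $q_\ell$ satisfies \eqref{eq:denom}. Given the past, batch $\ell$ is an independent sample from $q_\ell$. Hence $\mathbb P(\Omega^c)\le(L+1)n^{-3}$. On $\Omega$, whenever \eqref{eq:tube} holds at step $\ell$, Lemmas~\ref{lem:rough} and~\ref{lem:sample} give
\begin{equation}\label{eq:noise}
\|\widehat V_\ell-V^q_\ell\|_\infty\le CJ^2\Delta_n,\qquad\|\widehat V_\ell\|_\infty\le1,\qquad\operatorname{Lip}(\widehat V_\ell)\le CJ .
\end{equation}
The bound is uniform in space, so reusing the data at every step causes no difficulty.

\subsection{Proof of Theorem~\ref{thm:oracle}}
Work on $\Omega$, assume the bound on $\Delta_{\rm fit}$, and let $\gamma'=\frac12\min(\gamma,\beta-d/r)$. Suppose that \eqref{eq:tube} holds with $\gamma'$ for all $\ell<t$, where $t\le L$. By \eqref{eq:noise}, condition \eqref{eq:defect} holds with $\Delta=CJ^2\Delta_n+\Delta_{\rm fit}$. Proposition~\ref{prop:shadow} gives
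\[
\|v_t\|_r\le J^C(\Delta_n+\Delta_{\rm fit})\le\sigma^{1+d/r+\gamma'} .
\]
Since $v_0=0$, induction gives this bound at $t=L$. Conclude with \eqref{eq:final}.\qed

\subsection{Proof of Theorem~\ref{thm:ls}}
In each case we show that, on an event of high probability, \eqref{eq:tube} at step $\ell$ implies \eqref{eq:defect} with $\Delta=J^C\Delta_n$. The induction above then applies unchanged. The bound in expectation follows because $W_2\le\sqrt d$.

\medskip\noindent\textbf{Piecewise polynomials.}
Since $\nu>1/(2\beta+d)$, we can choose $r>\max(2,d/\beta)$ and a small $\gamma>0$ such that $h\le\sigma^{1+d/r+\gamma}$. Each cube $Q$ receives on average $Nh^d\ge cn^{1-\nu d}$ latent points. Apply Bernstein's inequality to the entries of the Gram matrices. With probability at least $1-n^{-2}$, for all cubes and steps, the empirical and exact mean squares of every polynomial of the given degree agree within a factor of $2$. The least-squares projection $\mathsf L$ then satisfies $\sup_Q|\mathsf Lg|\le C\sup_Q|g|$ for every $g$. Hence
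\[
\sup_Q|f_{\ell+1}-f_\ell^+|\le C\inf_{\pi}\sup_Q|\widehat V_\ell\circ f_\ell-\pi|,
\]
where $\pi$ ranges over these polynomials, and we used $f_\ell\in\mathcal G$.

By \eqref{eq:noise}, we may replace $\widehat V_\ell$ by $V_\ell^q$ at a cost $CJ^2\Delta_n$. We then treat the three terms of \eqref{eq:split}.
\begin{itemize}
\item The first equals $(F_{\ell+1}-F_\ell)/\tau$. By Theorem~\ref{thm:pop}(ii), it is within $J^Ch^{\beta+1}$ of its Taylor polynomial on $Q$.
\item By Lemma~\ref{lem:rough} with $r>2$, the second is within $Ch\sigma^{-1-d/r}\|v_\ell\|_r\le C\sigma^\gamma\|v_\ell\|_r$ of a constant on $Q$.
\item The third is at most $Ca_\ell\sup_Q|v_\ell|$. On $Q$, the function $v_\ell$ is within $J^Ch^{\beta+1}$ of a polynomial. So $\sup_Q|v_\ell|\le C(h^{-d}\int_Q|v_\ell|^r)^{1/r}+J^Ch^{\beta+1}$.
\end{itemize}
Taking $r$th powers and summing over the cubes gives $\|f_{\ell+1}-f_\ell^+\|_r\le J^C\Delta_n+Ca_\ell\|v_\ell\|_r$. Together with \eqref{eq:noise}, this is \eqref{eq:defect}, after decreasing $\gamma$.

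\medskip\noindent\textbf{ReLU networks.}
Take $r=\max(2,2d/\beta)$, $\eta=n^{-r}$ and $A_3=2r$. By \eqref{eq:noise}, each coordinate $V$ of $\widehat V_\ell$ is $CJ$-Lipschitz. On the ball of radius $d+2L$, it is approximated by
\[
x\mapsto\min_i\bigl\{V(x_i)+CJ|x-x_i|_1\bigr\},
\]
where $(x_i)$ is a grid of mesh $n^{-r-1}$. This is a ReLU network of polynomial size. For a suitable $A_1$, appending these networks to $f_\ell$ gives $f'\in\mathcal N_{\ell+1}$ with $\|f'-f_\ell^+\|_\infty\le\eta$. The loss of $f_{\ell+1}$ is then at most $2\eta^2$, so the empirical $L^2$ distance between $f_{\ell+1}$ and $f'$ is at most $3\eta$.

A network with at most $U'=(L+1)U$ units has $O(U'^2)$ coefficients. It depends on them, in sup norm, with Lipschitz constant at most $U'^{CU'}$. The logarithm of the covering number of $\mathcal N_L$ at scale $\eta^3$ is thus at most $CU'^3\log n$. For a suitable $A_2$, Hoeffding's inequality gives the following with probability at least $1-n^{-2}$. At every step, the empirical and exact squared $L^2$ distances differ by at most $\eta^2$, uniformly over pairs in $\mathcal N_L$. Hence $\|f_{\ell+1}-f_\ell^+\|_2\le5\eta$. This difference is also bounded by $CL$, so its $L^r$ norm is at most $CL\eta^{2/r}\le\Delta_n$. With \eqref{eq:noise}, this is \eqref{eq:defect}.\qed

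\section{Proof of the lower bound, Proposition~\ref{prop:single}}\label{app:single}
Here constants depend only on $d,\beta,R$. For integers $a\ge1$, let $\rho_a=1+c_1a^{-\beta}\sin(2\pi ax_1)$, with $c_1$ small enough that $\rho_a\in\cP_{\beta,R}$. Testing against $\sin(2\pi ax_1)/(2\pi a)$ gives $W_1(\rho_a,1)\ge ca^{-\beta-1}$. It suffices to find $a\le CL^2$ such that, for the target $\rho_a$,
\begin{equation}\label{eq:stuck}
W_1(p_L,1)\le\tfrac12W_1(\rho_a,1).
\end{equation}

\medskip\noindent\textbf{Small bandwidths.}
Let $s\le1$, and partition $\T^d$ into cubes of side between $s/2$ and $s$. Write $k_s=s^{-d}k(\cdot/s)$. For any probability measure $\mu$, we have $k_s*\mu\ge cs^{-d}\mu(Q)$ on a cube $Q$. Therefore
\[
\int_Q|m^s[\mu]|\dd\mu\le Cs\sum_{Q'}e^{-\operatorname{dist}(Q,Q')/(2s)}\mu(Q'),
\]
where $Q'$ ranges over the periodic extension of the partition. Summing over $Q$ gives $\int|m^s[\mu]|\dd\mu\le Cs$. Also $|m^s[\rho_1]|\le Cs$. Hence $W_1(p_L,1)\le CsL$. If $sL\le c_2$ for a small constant $c_2$, then \eqref{eq:stuck} holds with $a=1$.

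\medskip\noindent\textbf{Large bandwidths.}
If $sL>c_2$, take $a=\lceil A'L^2\rceil$ with $A'$ large, so that $sa\ge c_2A'L$. The iteration commutes with translations. So $\rho_a$ and all the $p_\ell$ have Fourier coefficients only at the frequencies $2\pi ia\mathbf e_1$, $i\in\mathbb Z$. For such a measure $\mu$, the coefficient of index $i\ne0$ is at most $\min(1,Ca|i|W_1(\mu,1))$.

For both kernels, $|\widehat k(\xi)|\le C|\xi|^{-3}$ and $|\widehat K(\xi)|\le C|\xi|^{-4}$. Thus $k_s*\mu\ge1/2$, and
\[
\|m^s[\mu]\|_\infty\le C(sa)^{-3}W_1(\mu,1)\le\frac{W_1(\mu,1)}{4L}.
\]
The numbers $D_\ell=W_1(p_\ell,1)$ satisfy $D_0=0$ and $D_{\ell+1}\le D_\ell+(D_\ell+W_1(\rho_a,1))/(4L)$. So $D_L\le(e^{1/4}-1)W_1(\rho_a,1)$, which proves \eqref{eq:stuck}.\qed

\end{document}
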